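# An almost everywhere convergent Tseng type splitting method for fixed point and monotone inclusion problems in L²

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a zero of the sum of a maximal monotone operator and a Lipschitz monotone operator that is also a common fixed point of finitely many demimetric operators, each continuous or satisfying the demiclosedness principle. For every solvable problem of this kind in a space $L^2$, we give an inertial Tseng type method that converges to a solution both strongly and almost everywhere. The iterates satisfy a maximal inequality and an $r$-variation inequality for every $r>2$, with constants independent of the operators. No positivity, order preservation or $L^\infty$ condition is assumed. The method replaces the viscosity contraction by a hysteresis operator and projects onto two half-spaces.

We also prove two impossibility theorems for deterministic methods on $L^2[0,1]$ that use operator evaluations. For no contraction can such a method always converge almost everywhere to the solution selected by viscosity approximation. Moreover, no method that always converges strongly satisfies the variation inequality with $r=2$.

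*Mathematics Subject Classification.* 47H05, 47H25, 47J25, 47J40.

*Key words and phrases.* Monotone inclusion, demimetric operator, viscosity approximation, Cesàro means, almost everywhere convergence, variation inequality, hysteresis.

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space. We study the problem

$$\text{find }\ \bar x\in\Gamma:=(A+B)^{-1}(0)\cap\bigcap_{i=1}^N Fix(S_i),\tag{1.1}$$

where $A:\mathcal H\to2^{\mathcal H}$ is maximal monotone, $B:\mathcal H\to\mathcal H$ is monotone and Lipschitz, and the operators $S_i:\mathcal H\to\mathcal H$ are demimetric.

An operator $S$ with $Fix(S)\ne\emptyset$ is called *$\eta$-demimetric* [25], where $\eta<1$, if

$$\langle x-z,x-Sx\rangle\ge\tfrac{1-\eta}{2}\|x-Sx\|^2\qquad(x\in\mathcal H,\ z\in Fix(S)).$$

Quasi-nonexpansive and demicontractive operators are examples. We say that $Id-S$ is *closed at the origin* if $x_n\to x$ and $x_n-Sx_n\to0$, both strongly, imply $x=Sx$. This holds when $S$ is continuous, and also when $Id-S$ is demiclosed at the origin.

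By Baillon's ergodic theorem [4], the Cesàro means of a nonexpansive operator with a fixed point converge weakly. Strong convergence can fail even for firmly nonexpansive operators [6]. It is restored by Halpern's iteration [12] and by Moudafi's viscosity method [22]. Arfat, Kumam, Khan and Sa Ngiamsunthorn [3] combined the viscosity method with Tseng's splitting [27], the step size rule of [11], an inertial term and a Cesàro mean of the $S_i$. Under demiclosedness and a summability condition on the inertia, their theorem gives strong convergence to the *viscosity solution* $\bar x=P_\Gamma h(\bar x)$, where $h$ is a contraction.

The applications in [3] concern images and functions in $L^2$. There one would like the values of the iterates to converge, and in infinite dimensions strong convergence does not ensure this. In ergodic theory, this is the step from von Neumann's theorem to Birkhoff's.

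The known pointwise theorems need structure beyond the Hilbert norm. The averages of a positive linear contraction of $L^2$ converge almost everywhere (a.e.) [2]. They also satisfy the $r$-variation inequality for $r>2$ [7, 16], which Lépingle [17] had proved for martingales. Without positivity they can diverge [9]. For nonlinear operators, Krengel [15] showed that Cesàro means can diverge even if the operator preserves order and is nonexpansive in every $L^p$. Lin and Wittmann [20] and Wittmann [29] proved a.e. convergence of recursively defined averages, for order preserving operators subject to $L^1$ and $L^\infty$ conditions.

We ask whether some method converges a.e. with no such structure, and we obtain the following answers.

1. There is an explicit method for (1.1) in $L^2$ that converges strongly and a.e. whenever $\Gamma\neq\emptyset$ and each $Id-S_i$ is closed at the origin. It satisfies Lépingle's inequality for all $r>2$ (Theorem 3.1).
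2. Its limit need not be a viscosity solution, and this is unavoidable. On $L^2[0,1]$, a deterministic method that converges strongly to the viscosity solution for every proximal mapping with a fixed point must diverge a.e. for one of them, whatever the contraction (Theorem 5.1).
3. No deterministic method on $L^2[0,1]$ that always converges strongly admits the exponent $r=2$ (Theorem 5.2).

To our knowledge, the first result is new already for a single nonexpansive operator.

The projection onto two half-spaces that we use is due to Haugazeau [13]; see also [5, 23]. The new ingredient is an anchor that moves, at each point of the measure space, according to a Prandtl–Ishlinskii type sum of the stop operators of hysteresis theory [8]. The motivation is probabilistic. If a solution were drawn at random, its conditional expectations given the half-spaces found so far would form a martingale, and would therefore converge a.e. Our proof replaces this picture by a deterministic inequality, in the spirit of pathwise martingale inequalities [1, 28] and their use in online learning [10].

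Section 2 fixes the notation and defines the anchor. Section 3 proves the convergence theorems, Section 4 gives applications, and Section 5 contains the counterexamples.

## 2. Preliminaries

Let $(\Omega,\nu)$ be a measure space, and let $E$ be a real Hilbert space with inner product $a\cdot b$ and norm $|a|$. From now on,

$$\mathcal H=L^2(\Omega,\nu;E).$$

The main case is $E=\mathbb R$. Taking $\Omega$ to be one point gives an arbitrary Hilbert space. We also write $\|\cdot\|$ for the $L^2$ norm of scalar functions.

The metric projection onto a nonempty closed convex set $C$ satisfies

$$\langle P_Cx-x,\ z-P_Cx\rangle\ge0\qquad(z\in C).\tag{2.1}$$

We put $J^A_\mu=(Id+\mu A)^{-1}$. A *proximal mapping* is an operator $\operatorname{prox}_f=J_1^{\partial f}$, with $f$ proper, convex and lower semicontinuous. It is firmly nonexpansive, and its fixed points are the minimizers of $f$.

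The *$r$-variation* of a finite or infinite sequence $x=(x_n)$ in $E$ is

$$V_r(x)=\sup_{n_0<\dots<n_L}\Big(\sum_{i=1}^L|x_{n_i}-x_{n_{i-1}}|^r\Big)^{1/r}.$$

It is a seminorm, and a sequence of finite $r$-variation converges. For $r\ge2$,

$$V_r(x)\le V_2(x)\le2\Big(\sum_n|x_n|^2\Big)^{1/2}.\tag{2.2}$$

For a sequence in $\mathcal H$, we compute $V_r(x)$ at each $\omega\in\Omega$, obtaining a function on $\Omega$.

**Definition 2.1.** For $t\ge0$, let $\Pi_t$ be the projection of $E$ onto the closed ball of radius $t$ about $0$. Given a sequence $x_0,x_1,\dots$ in $E$, put $m_n=\max_{k\le n}|x_k-x_0|$. For $j\ge1$, define

$$t^j_n=\begin{cases}2^{-j}m_n,&n\ge4^{j-1},\\0,&n<4^{j-1},\end{cases}\qquad s^j_0=0,\qquad s^j_n=\Pi_{t^j_n}\big(s^j_{n-1}+x_n-x_{n-1}\big).$$

The *hysteresis anchors* of the sequence are $h_{-1}=x_0$ and

$$h_n=x_0+\frac15\sum_{j\ge1}\frac{s^j_n}{j(j+1)}\qquad(n\ge0).\tag{2.3}$$

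For a sequence in $\mathcal H$, these formulas are applied at each $\omega$.

The anchor $h_n$ is a continuous function of $x_0,\dots,x_n$, and $|h_n-x_0|\le m_n$. Hence the anchors of a sequence in $\mathcal H$ lie in $\mathcal H$. For $n\geq1$, the sum in (2.3) has at most $1+\log_4n$ nonzero terms.

The next three results are needed only in Sections 4 and 5.

**Lemma 2.2** ([19]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $z^{k+1}=\frac1{k+2}z^0+\frac{k+1}{k+2}Tz^k$. Then $\|z^k-Tz^k\|\le2\operatorname{dist}(z^0,Fix(T))/(k+1)$.*

**Lemma 2.3** (Menshov [21]; see also [14]). *Let $W(k)$ be positive and nondecreasing, with $W(k)=o(\log^2k)$. There are an orthonormal system $(e_k)$ in $L^2[0,1]$ and real numbers $a_k$ such that $\sum a_k^2W(k)<\infty$ and $\sum a_ke_k$ diverges a.e.*

**Lemma 2.4** ([18]). *Let $(\varepsilon_i)$ be the Rademacher functions on $[0,1]$. Then, almost everywhere,*

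$$V_2\big((\varepsilon_1+\dots+\varepsilon_j)_{0\le j\le L}\big)^2\sim2L\log\log L\qquad(L\to\infty).$$

## 3. Main results

**Theorem 3.1.** *On $\mathcal H=L^2(\Omega,\nu;E)$, let $A$ be maximal monotone and let $B$ be monotone and $\rho$-Lipschitz, with $\rho>0$. Let $S_1,\dots,S_N$ be $\eta$-demimetric, with each $Id-S_i$ closed at the origin, and assume $\Gamma\ne\emptyset$. Choose $x_{-1}=x_0\in\mathcal H$, $\mu_0>0$, $\sigma\in(0,1)$, $\gamma\in(0,1-\eta)$ and any $(\xi_n)\subset[0,1]$. With $h_n$ given by (2.3), define for $n\ge0$*

$$\begin{cases}
u_n=x_n+\xi_n(x_n-x_{n-1});\\
v_n=J^A_{\mu_n}(u_n-\mu_nBu_n);\\
w_n=v_n-\mu_n(Bv_n-Bu_n);\\
y_n=\frac1N\sum_{i=1}^N\big((1-\gamma)Id+\gamma S_i\big)w_n;\\
C_n=\{z:\|y_n-z\|^2+\Delta_n\le\|u_n-z\|^2\};\\
Q_n=\{z:\langle x_n-h_{n-1},z-x_n\rangle\ge0\};\\
x_{n+1}=P_{C_n\cap Q_n}h_n,
\end{cases}\tag{3.1}$$

*where*

$$\Delta_n=\|u_n-v_n\|^2-\|w_n-v_n\|^2+\frac{\gamma(1-\eta-\gamma)}N\sum_{i=1}^N\|w_n-S_iw_n\|^2.$$

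*Use the step size rule*

$$\mu_{n+1}=\begin{cases}\min\Big\{\mu_n,\dfrac{\sigma\|u_n-v_n\|}{\|Bu_n-Bv_n\|}\Big\},&Bu_n\ne Bv_n,\\ \mu_n,&\text{otherwise.}\end{cases}$$

*Then the iteration is well defined, and $x_n,u_n,v_n,w_n,y_n$ converge strongly and almost everywhere to one point $\bar x\in\Gamma$. With $R=\operatorname{dist}(x_0,\Gamma)$,*

$$\sum_{n\geq0}\|x_{n+1}-x_n\|^2\le5R^2,\qquad\Big\|\sup_n|x_n-x_0|\Big\|\le11R,\qquad\|V_r(x)\|\le c_rR\quad(r>2),\tag{3.2}$$

*where $c_r$ depends only on $r$.*

Each of $C_n$ and $Q_n$ is a half-space or the whole space, so the projection in (3.1) has a closed form. We derive Theorem 3.1 from a principle that involves no operators.

**Theorem 3.2.** *Let $\Gamma\subset\mathcal H$ be any nonempty set and let $x_0\in\mathcal H$. At step $n$, let $C_n$ be any closed convex set containing $\Gamma$, possibly depending on $x_0,\dots,x_n$. Define $Q_n$ and $x_{n+1}$ by the last two lines of (3.1). Then $(x_n)$ is well defined, satisfies (3.2), and converges strongly and almost everywhere.*

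The proof rests on the following pointwise estimates.

**Lemma 3.3.** *Let $(x_n)$ be a sequence in $E$ with $x_0=0$. In the notation of Definition 2.1, put $d_0=0$, $d_n=x_n-x_{n-1}$ for $n\geq1$, $p^j_n=x_n-s^j_n$, and*

$$D_n=\sum_{j\ge1}\frac1{j(j+1)}\sum_{k=1}^nt^j_k\,|p^j_k-p^j_{k-1}|,\qquad D=\sup_nD_n.$$

*Then:*

(i) $|h_n-h_{n-1}|\le|d_n|/5$;

(ii) $\sum_{k=1}^nh_k\cdot d_k\ge D_n/5$;

(iii) $\sup_n|x_n|^2\le48D$;

(iv) $V_r(x)\le c_r'\sqrt D$ *for $r>2$, where $c_r'$ depends only on $r$.*

*Proof.* (i) The radii $t^j_n$ are nondecreasing in $n$, so $\Pi_{t^j_n}$ fixes $s^j_{n-1}$. Hence $|s^j_n-s^j_{n-1}|\le|d_n|$. Now use $\sum_j1/(j(j+1))=1$.

(ii) For every $a\in E$ we have $\Pi_ta\cdot(a-\Pi_ta)=t\,|a-\Pi_ta|$. For $a=s^j_{k-1}+d_k$ and $t=t_k^j$, the vector $a-\Pi_ta$ equals $p^j_k-p^j_{k-1}$. Therefore

$$\begin{aligned}s^j_k\cdot d_k&=t^j_k|p^j_k-p^j_{k-1}|+s^j_k\cdot(s^j_k-s^j_{k-1})\\&\ge t^j_k|p^j_k-p^j_{k-1}|+\tfrac12\big(|s^j_k|^2-|s^j_{k-1}|^2\big).\end{aligned}$$

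Sum over $k$, and then over $j$ with the weights in (2.3).

(iii) Put $\bar p_k=\max_{l\le k}|p^1_l|$. Since $|x_k-p^1_k|\le t^1_k=m_k/2$ for all $k$, we have $m_k/2\le\bar p_k\le3m_k/2$. In particular, $t^1_k\ge\bar p_k/3$. Also $|p^1_k-p^1_{k-1}|\ge\bar p_k-\bar p_{k-1}$. Keeping only the term $j=1$, we obtain

$$D_n\ge\frac16\sum_{k=1}^n\bar p_k(\bar p_k-\bar p_{k-1})\ge\frac{\bar p_n^2}{12}\ge\frac{m_n^2}{48}.$$

(iv) We may assume that $D<\infty$ and $m:=\sup_n|x_n|>0$. Fix $n_0<\dots<n_L$ and an integer $l\ge0$, and put $\delta=2^{-l}m$. Call a pair $(a,b)=(n_{i-1},n_i)$ a *jump* if $|x_b-x_a|>\delta$. Let $N_l$ be the number of jumps.

Discard the first jump and all jumps with $a<4^{l+2}$. This discards at most $4^{l+2}$ jumps in total. A remaining jump $(a,b)$ is preceded by another jump, so $m_a>\delta/2$. Choose the integer $j$ with

$$\delta/16<2^{-j}m_a\le\delta/8.$$

Then $3\le j\le l+3$. Thus $a\ge4^{j-1}$, and $t^j_k>\delta/16$ for all $k\ge a$.

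Let $c\in(a,b]$ maximize $J=|x_c-x_a|$. Then $J>\delta$ and $m_c\le m_a+J$, so

$$|p^j_c-p^j_a|\ge J-2^{-j}(2m_a+J)\ge\tfrac78J-\tfrac14\delta>\tfrac12\delta.$$

The indices $k\in(a,b]$ therefore contribute at least $\delta^2/(32(l+4)^2)$ to $D$. Different jumps use disjoint sets of indices. Using also (iii), we get

$$N_l\le4^{l+2}+32(l+4)^24^l\frac D{m^2}\le80(l+4)^24^l\frac D{m^2}.$$

Each nonzero increment has length in $(2^{-l}m,2^{1-l}m]$ for some $l\ge0$. Hence

$$\sum_{i=1}^L|x_{n_i}-x_{n_{i-1}}|^r\le\sum_{l\ge0}(2^{1-l}m)^rN_l\le80\cdot2^rm^{r-2}D\sum_{l\ge0}(l+4)^22^{-(r-2)l}.$$

The last series converges for $r>2$, and $m^2\le48D$. This proves (iv). □

*Proof of Theorem 3.2.* By translation, assume $x_0=0$.

**Step 1.** *The sequence is well defined.*

We have $Q_0=\mathcal H$. If $\Gamma\subset Q_n$, then $C_n\cap Q_n$ contains $\Gamma$, so $x_{n+1}$ exists. By (2.1), $C_n\cap Q_n\subset Q_{n+1}$. Thus $\Gamma\subset Q_n$ for all $n$.

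**Step 2.** *With $D$ computed at each point of $\Omega$,*

$$2\int_\Omega D\,d\nu+\sum_{k\ge1}\|d_k\|^2\le5R^2.\tag{3.3}$$

Fix $g\in\Gamma$ and $n\ge0$. In this step only, replace $x_{n+1}$ by $g$, and compute $d_{n+1}$, $h_{n+1}$ and $D_{n+1}$ accordingly. All earlier quantities are unchanged. By Step 1, $x_k\in Q_{k-1}$ for $1\le k\le n+1$, which means that $\langle h_{k-2},d_k\rangle\le\langle x_{k-1},d_k\rangle$. Summing gives

$$\sum_{k=1}^{n+1}\langle h_{k-2},d_k\rangle\le\frac12\|g\|^2-\frac12\sum_{k=1}^{n+1}\|d_k\|^2.$$

On the other hand, Lemma 3.3(i) and (ii) give

$$\begin{aligned}\sum_{k=1}^{n+1}\langle h_{k-2},d_k\rangle&\ge\sum_{k=1}^{n+1}\langle h_k,d_k\rangle-\frac15\sum_{k=1}^{n+1}\big(\|d_k\|+\|d_{k-1}\|\big)\|d_k\|\\&\ge\frac15\int_\Omega D_{n+1}\,d\nu-\frac25\sum_{k=1}^{n+1}\|d_k\|^2.\end{aligned}$$

Consequently,

$$2\int_\Omega D_n\,d\nu+\sum_{k=1}^n\|d_k\|^2\le5\|g\|^2.$$

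The left side involves only the original sequence. Let $n\to\infty$ and take the infimum over $g\in\Gamma$ to obtain (3.3).

**Step 3.** *Convergence.*

The estimates (3.2) follow from (3.3) and Lemma 3.3(iii) and (iv), because $48\cdot\frac52<11^2$. In particular, $V_3(x)$ is finite a.e., so $(x_n)$ converges a.e. Since $\sup_n|x_n|\in L^2$, dominated convergence gives strong convergence. □

*Proof of Theorem 3.1.*

**Step 1.** *$\Gamma\subset C_n$.*

Let $z\in\Gamma$. Since $(u_n-w_n)/\mu_n\in(A+B)v_n$, monotonicity gives

$$0\le2\langle u_n-w_n,v_n-z\rangle=\|u_n-z\|^2-\|w_n-z\|^2-\|u_n-v_n\|^2+\|w_n-v_n\|^2.$$

The demimetric inequality gives

$$\|w_n-\gamma(w_n-S_iw_n)-z\|^2\le\|w_n-z\|^2-\gamma(1-\eta-\gamma)\|w_n-S_iw_n\|^2.$$

Average over $i$, use convexity of $\|\cdot\|^2$, and combine the two estimates. The result is $z\in C_n$.

By Theorem 3.2, the iteration is well defined, (3.2) holds, and $(x_n)$ converges strongly and a.e. to some $\bar x\in\mathcal H$.

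**Step 2.** *The other sequences have the same limit.*

Since $x_{n+1}\in C_n$,

$$\|y_n-x_{n+1}\|^2+\Delta_n\le\|u_n-x_{n+1}\|^2\le2\|x_{n+1}-x_n\|^2+2\|x_n-x_{n-1}\|^2.\tag{3.4}$$

The right side is summable by (3.2). The sequence $(\mu_n)$ is nonincreasing and bounded below by $\min\{\mu_0,\sigma/\rho\}$, so $\mu_n/\mu_{n+1}\to1$. The step size rule also yields

$$\|w_n-v_n\|\le\sigma\frac{\mu_n}{\mu_{n+1}}\|u_n-v_n\|.$$

Hence, for all large $n$,

$$\Delta_n\ge\frac{1-\sigma^2}2\|u_n-v_n\|^2+\frac{\gamma(1-\eta-\gamma)}N\sum_{i=1}^N\|w_n-S_iw_n\|^2.$$

It follows that the norms of $u_n-x_{n+1}$, $y_n-x_{n+1}$, $u_n-v_n$, $w_n-v_n$ and $w_n-S_iw_n$ are square summable. A sequence in $\mathcal H$ with square summable norms tends to zero strongly and a.e. This proves the claim.

**Step 3.** *$\bar x\in\Gamma$.*

We have $v_n\to\bar x$ and

$$Av_n\ni\frac{u_n-w_n}{\mu_n}-Bv_n\to-B\bar x.$$

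The graph of $A$ is closed, so $0\in(A+B)\bar x$. Finally, $w_n\to\bar x$ and $w_n-S_iw_n\to0$, so $S_i\bar x=\bar x$ for every $i$. □

**Remark 3.4.** When $\Omega$ is one point, Theorem 3.1 gives strong convergence in an arbitrary Hilbert space, without the demiclosedness and summability hypotheses of [3]. Shrinking projection methods [26] can also avoid demiclosedness, but they retain all past constraints. Iteration (3.1) stores $O(\log n)$ vectors.

## 4. Applications

**A pointwise ergodic theorem with an accelerated rate.** For a linear operator, the iterates in Lemma 2.2 are the Cesàro means. Restarting them by means of Theorem 3.2 produces a.e. convergence for every nonexpansive operator with a fixed point, while keeping the accelerated rate.

**Theorem 4.1.** *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with $Fix(T)\ne\emptyset$, and let $x_0\in\mathcal H$. Given $x_n$, let $y_n=z^{2^n}$ be the iterate of Lemma 2.2 with $z^0=x_n$. Put*

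$$C_n=\{z:\|y_n-z\|\le\|x_n-z\|\},$$

*and define $x_{n+1}$ as in Theorem 3.2. Then $(y_n)$ converges strongly and a.e. to a fixed point of $T$. Moreover,*

$$\|V_r(y)\|\le(c_r+2\sqrt5)\operatorname{dist}(x_0,Fix(T))\quad(r>2),\qquad\|y_n-Ty_n\|=o(1/k_n),$$

*where $k_n=2^{n+1}-1$ is the total number of evaluations of $T$ used to compute $y_n$.*

*Proof.* For $g\in Fix(T)$, induction gives $\|z^k-g\|\le\|z^0-g\|$. Thus $Fix(T)\subset C_n$, and Theorem 3.2 applies. Let $\bar x=\lim x_n$.

Since $x_{n+1}\in C_n$, we have $\|y_n-x_{n+1}\|\le\|x_n-x_{n+1}\|$. By (3.2) and (2.2), $y_n\to\bar x$ strongly and a.e., and the variation bound holds. Lemma 2.2 gives

$$\|y_n-Ty_n\|\le2^{1-n}\operatorname{dist}(x_n,Fix(T)).$$

As $(x_n)$ is bounded, this shows that $\bar x\in Fix(T)$. The distance on the right therefore tends to zero, which gives the rate. □

**Convex minimization, split feasibility and image restoration.** Take $A=\partial\mathfrak g$, $B=\nabla\mathfrak f$, $N=1$, $S_1=Id$ and $\eta=0$ in Theorem 3.1.

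**Corollary 4.2.** *Let $\mathfrak f:\mathcal H\to\mathbb R$ be convex with Lipschitz gradient, and let $\mathfrak g$ be proper, convex and lower semicontinuous. If $\mathfrak f+\mathfrak g$ has a minimizer, then (3.1) converges strongly and a.e. to a minimizer, and (3.2) holds.*

Let $K$ be a bounded linear operator. The corollary covers consistent split feasibility problems $x\in C$, $Kx\in Q$ with closed convex sets $C$ and $Q$: take $\mathfrak f(x)=\frac12\operatorname{dist}(Kx,Q)^2$ and let $\mathfrak g$ be the indicator function of $C$. It also covers the restoration model $\frac12\|Kx-b\|^2+\kappa\|x\|_{L^1}$, $\kappa>0$, whenever the minimum is attained. The operator $K$ need not be positive.

**Sobolev spaces.** Theorem 3.1 remains true for a problem posed on a closed subspace $\mathcal H_0\subset\mathcal H$. Take $x_0\in\mathcal H_0$ and define $C_n$ inside $\mathcal H_0$, as Theorem 3.2 allows. The proof is unchanged, and each step requires one extra projection onto $\mathcal H_0$.

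For an open set $U\subset\mathbb R^d$, the map $x\mapsto(x,\nabla x)$ identifies $H^1(U)$ with a closed subspace of $L^2(U;\mathbb R^{1+d})$. Thus, under the hypotheses of Theorem 3.1 on $H^1(U)$, both the iterates and their gradients converge a.e.

## 5. Counterexamples and optimality

In this section $\mathcal H=L^2[0,1]$. A *deterministic method* for an unknown operator $S$ chooses, for $n=1,2,\dots$, a query $q_n$ as a function of $Sq_1,\dots,Sq_{n-1}$. It then chooses an output $x_n$ as a function of $Sq_1,\dots,Sq_n$. These functions are arbitrary. Examples are the methods of Halpern and Moudafi and, with $A=B=0$ and $N=1$, the method of [3] and iteration (3.1).

**Theorem 5.1.** *For every contraction $h$ of $L^2[0,1]$ and every deterministic method, there is a proximal mapping $S$ with $Fix(S)$ nonempty and compact such that one of the following holds:*

(a) *$(x_n)$ does not converge in measure to the point $\bar x=P_{Fix(S)}h(\bar x)$;*

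(b) *$(x_n)$ diverges almost everywhere.*

**Theorem 5.2.** *Suppose that a deterministic method on $L^2[0,1]$ converges strongly to a fixed point for every proximal mapping that has one. Then the supremum of $\|V_2(x)\|$, over proximal mappings with a fixed point of norm at most $2$, is infinite.*

Both proofs use a resisting oracle in the manner of [24]. It allows the solution set to be chosen while the method runs.

**Lemma 5.3.** *There is a rule that assigns a point $p_n$ to any points $q_1,\dots,q_n$ and nonempty compact convex sets $K_1\supset\dots\supset K_n$, with the following property. If two such infinite sequences satisfy $q_n\notin K_n\setminus K$ for all $n$, where $K=\bigcap_nK_n$, then some proximal mapping $S$ has $Fix(S)=K$ and $Sq_n=p_n$ for all $n$.*

*Proof.* Put $f_0=0$. Let $\theta_n$ be the largest number in $(0,1]$ such that $\theta_n\operatorname{dist}(p_j,K_n)^2\le f_j(p_j)$ for every $j<n$ with $f_j(p_j)>0$. Define

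$$f_n=\max\{f_{n-1},\ \theta_n\operatorname{dist}(\cdot,K_n)^2\},\qquad p_n=\operatorname{prox}_{f_n}q_n.$$

The function $f=\sup_nf_n$ is convex and lower semicontinuous. It satisfies $0\le f\le\operatorname{dist}(\cdot,K)^2$, and its zero set is $K$.

We claim that $f(p_j)=f_j(p_j)$. If $f_j(p_j)>0$, this follows from the choice of the $\theta_n$. If $f_j(p_j)=0$, then $p_j\in K_j$. In that case $0\le f_j\le\operatorname{dist}(\cdot,K_j)^2$ forces $\partial f_j(p_j)=\{0\}$, so $q_j=p_j\in K_j$. By hypothesis $p_j\in K$, and hence $f(p_j)=0$.

Since $f\ge f_j$ with equality at $p_j$, the point $p_j$ minimizes $f+\frac12\|\cdot-q_j\|^2$. Take $S=\operatorname{prox}_f$. □

Next we adapt Menshov's series to an arbitrary contraction. The estimate uses Young's device [30] of removing partition points one at a time.

**Lemma 5.4.** *Let $h$ be a contraction of $L^2[0,1]$ and put $G=Id-h$. There are an orthonormal system $\varphi,\psi,e_1,e_2,\dots$, numbers $a_k\in(0,1]$, and a strongly convergent, a.e. divergent sequence $(z_k)_{k\ge1}$ such that*

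$$z_{k+1}-z_k\in a_ke_k+\mathbb R\varphi,\qquad\langle Gz_k,z_j-z_k\rangle\ge0\quad(j\ge k).$$

*Proof.* Apply Lemma 2.3 with $W(t)=\log^{3/2}(t+2)$. Delete the terms with zero coefficient. Remove the first two remaining functions and call them $\varphi$ and $\psi$. After renumbering, changing signs and scaling, we have an a.e. divergent series $\sum a_ke_k$ with $a_k>0$ and $\sum a_k^2W(k)\le1$. For $k\le j$, put

$$\alpha(k,j)=\sum_{k\le i<j}a_i^2,\qquad\beta(k,j)=\sum_{k\le i<j}a_i^2W(i).$$

Then $\beta(k,j)\le1$ and $\alpha(k,j)\le\beta(k,j)/W(k)\le1$. Set

$$\Lambda=\sum_{l\ge2}\Big(\frac{96}{l\,W(l/2)}+\frac{2304}{l^2}\Big)\in(24,\infty).$$

The operator $G$ is $2$-Lipschitz, and it is onto by the contraction principle. Choose $z_1$ with $Gz_1=\Lambda\varphi$. We choose $z_{k+1}\in z_k+a_ke_k+\mathbb R\varphi$ so that

$$\langle Gz_k,z_{k+1}-z_k\rangle=\Lambda\beta(k,k+1).\tag{5.1}$$

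We show by induction on $j$ that this is possible and that, for all $k\le j$,

$$0\le\langle Gz_k,z_j-z_k\rangle\le2\Lambda\beta(k,j),\tag{5.2}$$

$$\|z_j-z_k\|\le2\sqrt{\alpha(k,j)}+4\beta(k,j).\tag{5.3}$$

Both estimates are trivial for $k=j$. Suppose that they hold for all upper indices below $j$. For $k<j$, (5.3) gives $\|z_k-z_1\|\le6$, and so

$$\|Gz_k-\Lambda\varphi\|\le\Lambda/2,\qquad\langle Gz_k,\varphi\rangle\ge\Lambda/2.\tag{5.4}$$

In particular, (5.1) determines $z_j$. We now treat $k=j-1,j-2,\dots,1$ in this order, writing $\alpha=\alpha(k,j)$ and $\beta=\beta(k,j)$.

To a partition $k=k_0<\dots<k_l=j$ attach the sum

$$\sum_{i=0}^{l-1}\langle Gz_{k_i},z_{k_{i+1}}-z_{k_i}\rangle.$$

For the finest partition it equals $\Lambda\beta$, by (5.1). For $l=1$ it equals the middle term of (5.2).

If $l\ge2$, there are at least $l/3$ indices $i$ with $l/2\le i<l$. The corresponding numbers $\beta(k_{i-1},k_{i+1})$ have sum at most $2\beta$, so one of them is at most $6\beta/l$. For this index $k_{i-1}\ge i\ge l/2$, and hence

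$$\alpha(k_{i-1},k_{i+1})\le\frac{6\beta}{l\,W(l/2)}.$$

Estimate (5.3) is already known for the pairs $(k_{i-1},k_i)$ and $(k_i,k_{i+1})$. Thus the change in the sum caused by removing $k_i$ has absolute value

$$\begin{aligned}\big|\langle Gz_{k_i}-Gz_{k_{i-1}},z_{k_{i+1}}-z_{k_i}\rangle\big|&\le16\,\alpha(k_{i-1},k_{i+1})+64\,\beta(k_{i-1},k_{i+1})^2\\&\le\Big(\frac{96}{l\,W(l/2)}+\frac{2304}{l^2}\Big)\beta.\end{aligned}$$

Removing all interior points in this way changes the sum by at most $\Lambda\beta$. This proves (5.2).

Now write $z_j-z_k=y+t\varphi$, where $y\perp\varphi$ and $\|y\|=\sqrt\alpha$. By (5.2) and (5.4),

$$\tfrac\Lambda2|t|\le2\Lambda\beta+\tfrac\Lambda2\sqrt\alpha.$$

This gives (5.3) and completes the induction.

By (5.3), $(z_k)$ converges strongly. Hence $z_k=z_1+\sum_{i<k}a_ie_i+t_k\varphi$ with a convergent real sequence $(t_k)$. Therefore $(z_k)$ diverges a.e. □

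*Proof of Theorem 5.1.* Let $\lambda<1$ be a contraction constant of $h$. We use the notation of Lemma 5.4 and put $z_\infty=\lim z_k$.

**Step 1.** *A family of candidate solution sets.*

Let $F_k$ be the closed convex hull of $\{z_j:k\le j\le\infty\}$. It is compact and consists of the countable convex combinations of these points. Consider the continuous affine function

$$\ell(z)=\sum_{i\geq1}4^{-i}\langle z_\infty-z,e_i\rangle.$$

Since $\ell(z_j)=\sum_{i\ge j}4^{-i}a_i$, we have $0\le\ell\le2\cdot4^{-k}$ on $F_k$. The only zero of $\ell$ in $F_1$ is $z_\infty$.

For a nonempty closed interval $I\subset[0,1]$, possibly a single point, put

$$K(k,I)=\{z+t\,\ell(z)\psi:\ z\in F_k,\ t\in I\}.$$

This is the region between two affine graphs over $F_k$, so it is compact and convex. It contains $z_\infty$. Because $\langle\cdot,\psi\rangle$ is constant on $F_1$, every point of $K(1,[0,1])\setminus\{z_\infty\}$ determines its parameters $z$ and $t$ uniquely.

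**Step 2.** *There is a constant $M$, independent of $k$ and $I$, such that the solution of $\bar x=P_{K(k,I)}h(\bar x)$ satisfies $\|\bar x-z_k\|<M2^{-k}$.*

Write $\bar x=z+t\ell(z)\psi$. Testing (2.1) with the point $z_k+t\ell(z_k)\psi$ gives

$$\langle G\bar x,\bar x-z_k\rangle\le t\ell(z_k)\langle G\bar x,\psi\rangle.$$

By Lemma 5.4, $\langle Gz_k,z-z_k\rangle\ge0$, so

$$\langle Gz_k,\bar x-z_k\rangle\ge t\ell(z)\langle Gz_k,\psi\rangle.$$

Subtract these inequalities and use that $G$ is $(1-\lambda)$-strongly monotone. We obtain

$$(1-\lambda)\|\bar x-z_k\|^2\le4^{1-k}\max_{y\in K(1,[0,1])}\|Gy\|,$$

which proves the claim.

**Step 3.** *Construction of $S$.*

The metric $\varrho(x,y)=\int_0^1\min\{1,|x-y|\}$ induces convergence in measure, and $\varrho(x,y)\le\|x-y\|$.

Start with $k_1=1$ and $I_0=[0,1]$. When the method asks $q_n$, let $I_n$ be the left or the right closed third of $I_{n-1}$, chosen so that

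$$q_n\notin K(1,I_n)\setminus\{z_\infty\}.$$

This is possible by Step 1. Put $K_n=K(k_n,I_n)$ and answer with the point $p_n$ of Lemma 5.3. After the method outputs $x_n$, set

$$k_{n+1}=\begin{cases}k_n+1,&\varrho(x_n,z_{k_n})<M2^{-k_n},\\k_n,&\text{otherwise.}\end{cases}$$

Every $K_n$ contains $z_\infty$, so Lemma 5.3 applies. The run just constructed is therefore the run of the method on a proximal mapping $S$ with $Fix(S)=\bigcap_nK_n$.

**Case A.** Suppose that $k_n=k$ for all large $n$. Then $Fix(S)=K(k,\bigcap_nI_n)$. By Step 2,

$$\varrho(\bar x,z_k)<M2^{-k}\le\varrho(x_n,z_k)$$

for all large $n$. Thus (a) holds.

**Case B.** Suppose that $k_n\to\infty$. Then there are $n_1<n_2<\cdots$ with $\varrho(x_{n_k},z_k)<M2^{-k}$. These distances are summable, so $x_{n_k}-z_k\to0$ a.e. Since $(z_k)$ diverges a.e., (b) holds. □

*Proof of Theorem 5.2.* Suppose that the supremum is a finite number $c$. We show that $c$ then bounds the $2$-variation of a normalized random walk.

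Fix an integer $L\geq1$ and $\delta>0$. Let $\mathbb E_j$ denote averaging over the dyadic intervals of length $2^{-j}$, and let $X$ be the range of $\mathbb E_L$. Put $\psi=\varepsilon_{L+1}$, which is orthogonal to $X$. For $0\le j\le L$, define

$$M_j=L^{-1/2}\sum_{i=1}^j\varepsilon_i,\qquad F_j=\{z\in X:\ \|z\|\le1,\ \mathbb E_jz=M_j\}.$$

These sets are compact, convex and decreasing, and they contain $M_L$.

Let $\mathcal G$ be the group of permutations of the dyadic intervals of length $2^{-L}$, acting on $X$. Let $\mathcal G_j$ be the subgroup that preserves every dyadic interval of length $2^{-j}$. Then $\mathcal G_j$ leaves each of $F_0,\dots,F_j$ invariant, and the average of its elements is the operator $\mathbb E_j$ on $X$.

For $\pi\in\mathcal G$, run the method in stages $j=0,\dots,L$, starting with $I_0=[0,1]$. Given $q_n$, let $I_n$ be the left closed third of $I_{n-1}$ if that third omits $\langle q_n,\psi\rangle$, and the right closed third otherwise. During stage $j$, put $K_n=\pi F_j+I_n\psi$ and answer by the rule of Lemma 5.3. Note that $q_n\notin K_n$.

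End stage $j$ at its first output satisfying

$$\operatorname{dist}(\mathbb E_Lx_n,\pi F_j)<\delta,$$

and record $y^\pi_j=\mathbb E_Lx_n$. After stage $L$, continue indefinitely with $K_n=\pi F_L+I_n\psi$.

Each stage ends, since otherwise Lemma 5.3 would give a proximal mapping on which the method fails to converge to a fixed point. The whole run belongs to a proximal mapping whose fixed points have norm at most $\sqrt2$. Passing to a subsequence does not increase $\|V_2(\cdot)\|$, and by Jensen's inequality neither does applying $\mathbb E_L$. Hence $\|V_2((y_j^\pi)_j)\|\le c$. The averages

$$\bar y_j=\frac1{|\mathcal G|}\sum_{\pi\in\mathcal G}\pi^{-1}y^\pi_j$$

therefore satisfy $\|V_2(\bar y)\|\le c$ as well.

The point $y^\pi_j$ depends only on the sets $\pi F_0,\dots,\pi F_j$. Thus $y_j^{\pi\kappa}=y_j^\pi$ for $\kappa\in\mathcal G_j$. Replacing $\pi$ by $\pi\kappa$ in the last sum and averaging over $\kappa$ gives

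$$\bar y_j=\frac1{|\mathcal G|}\sum_{\pi\in\mathcal G}\mathbb E_j\pi^{-1}y^\pi_j.$$

Every term is within $\delta$ of $M_j$, so $\|\bar y_j-M_j\|\le\delta$. By (2.2),

$$\|V_2((M_j)_{0\le j\le L})\|\le c+2\delta\sqrt{L+1}.$$

Letting $\delta\to0$ bounds the left side by $c$ for every $L$. This contradicts Lemma 2.4 and Fatou's lemma. □

**Conclusion.** Under the hypotheses of Theorem 3.1, problem (1.1) in $L^2$ can be solved by an explicit iteration that converges almost everywhere and satisfies the maximal and $r$-variation inequalities of a square integrable martingale. No order structure is needed. For deterministic methods on $L^2[0,1]$, the range $r>2$ cannot be enlarged, and a.e. convergence in this generality requires giving up the viscosity selection. We have not determined the best constants in (3.2), or whether a fixed number of stop operators would suffice.
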